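# Performance limits of diffusion LMS in smooth multitask networks: a tight logarithmic gap for randomized weights at small step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—When neighboring nodes have similar but distinct tasks, diffusion LMS trades bias for variance. We determine how far this trade-off can be improved by choosing the weights. The tasks have bounded Laplacian energy, the data are white and Gaussian with the same statistics at all nodes, and the step size is small. On every connected network of $N$ nodes, a combination matrix drawn once at random, independently of the tasks, brings the expected steady-state mean-square deviation within a factor $O(\log N)$ of the minimax risk of a fusion center with the same memory. On the hypercube, every nonnegative tuning with this memory loses a factor $\Omega(\log N)$. If the weights may depend on the tasks, no randomization is needed, and the worst-case factor is $\Theta(\min\{L,\log N\})$ for filters of length $L$. In contrast, Laplacian regularization with the best regularization strength can lose a factor of order $\sqrt N$. The upper bounds follow from a spectral theorem on partitioning a graph into connected clusters.

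## I. INTRODUCTION

Diffusion strategies let a network learn from streaming data through exchanges between neighbors [2]. If all nodes seek the same vector and the step size is small, well-chosen weights make diffusion LMS as accurate as centralized processing [3]. If the tasks differ, cooperation also creates a bias. Chen and Richard [1] derived expressions for this bias and for the mean-square deviation (MSD) with given weights. They argued from these that multitask problems call for dedicated algorithms. The analysis was extended in [4]. Dedicated strategies now include regularization between known clusters [5], Laplacian regularization [6], and regularization over learned graphs [8]. Spectral and subspace methods are surveyed in [7].

These works evaluate given cooperation rules. They do not say how close the best weights can come to centralized estimation. In the statistics literature, minimax rates for smooth signals are known under geometric assumptions on the graph [9], [11]. Laplacian smoothing attains them on grids and neighborhood graphs of dimension at most three [9], [10].

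The aim of this paper is to settle the question on arbitrary graphs, for the smoothness measure of [6] and under the Gaussian model and step-size condition of Section II. Let $K\le N$ be the number of graph frequencies that are worth estimating.

- Running plain diffusion LMS inside $K$ random connected clusters loses at most a factor $O(\log 2K)$ in expectation (Theorem 2).
- A loss of order $\log N$ is unavoidable on some networks, even with measurement exchange and node-dependent step sizes (Theorem 3).
- The strategy of [6] can lose a factor of order $\sqrt N$ on a network where clustering loses only a constant (Theorem 4).

The main step is Theorem 1, which bounds the error of approximating a signal by constants on $J$ connected clusters in terms of the single eigenvalue $\lambda_{J+1}$. We know of two closely related lines of work. Random spanning forests represent Laplacian smoothing as an average over connected partitions [12]. Their expected number of clusters is the trace of a resolvent, however, which can far exceed the number of small eigenvalues. Higher-order Cheeger inequalities [13] use localization and dimension reduction to find disjoint sets with small boundary, but they do not approximate a given signal. We borrow localization from the latter and forests from the former. To our knowledge, Theorem 1 is new.

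## II. DIFFUSION LMS AND CENTRALIZED BENCHMARK

Consider a connected network of $N\ge2$ nodes. Node $k$ observes
$$d_k(n)=\mathbf x_k^\top(n)\mathbf w_k^*+z_k(n),\qquad \mathbf w_k^*\in\mathbb R^L. \tag{1}$$

**Data assumption.** The variables $\mathbf x_k(n)\sim\mathcal N(0,\mathbf I_L)$ and $z_k(n)\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are all independent.

Starting from a deterministic value, adapt-then-combine diffusion LMS computes
$$\begin{aligned}\boldsymbol\psi_k(n)&=\mathbf w_k(n)+\mu_k\sum_{\ell}c_{\ell k}\,\mathbf x_\ell(n)\big(d_\ell(n)-\mathbf x_\ell^\top(n)\mathbf w_k(n)\big),\\ \mathbf w_k(n+1)&=\sum_\ell a_{\ell k}\,\boldsymbol\psi_\ell(n).\end{aligned}\tag{2}$$
The matrices $\mathbf A$ and $\mathbf C$ are nonnegative and supported on the links and the diagonal, with $\mathbf A^\top\mathbf 1=\mathbf C\mathbf 1=\mathbf 1$.

A *signal* $F$ assigns a scalar or vector $F_k$ to each node. We write $\|F\|^2=\sum_k|F_k|^2$ and let $N\times N$ matrices act on the node index. With $\mathbf v(n)=\mathbf w(n)-\mathbf w^*$, the steady-state MSD is
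$$\zeta=\limsup_{n\to\infty}\tfrac1N\,\mathbb E\|\mathbf v(n)\|^2 .$$

Tunings must be compared at equal adaptation speed, since otherwise $\zeta$ can be driven to zero. Throughout the paper we fix
$$0<\mu\le\min\{N^{-2},(2L+2)^{-1}\},\qquad \nu=\mu L\sigma^2. \tag{3}$$
Define the effective step sizes $\bar\mu_k=\mu_k\sum_\ell c_{\ell k}$ and the matrices
$$\mathbf B=\mathbf A^\top\mathrm{diag}\{1-\bar\mu_k\},\qquad \mathbf G=\mathbf A^\top\mathrm{diag}\{\mu_k\}\,\mathbf C^\top .$$
A tuning $(\mathbf A,\mathbf C,\{\mu_k\})$ is *admissible* if $\mu_k\ge0$ and $\bar\mu_k\le1$ for all $k$, and
$$\frac1N\sum_{j\ge0}\mathbf 1^\top\mathbf B^j\mathbf 1\le\frac1\mu. \tag{4}$$
The left side is the average memory of the network. It equals $1/\mu$ when all $\bar\mu_k=\mu$.

Each link has a weight $\omega_{k\ell}=\omega_{\ell k}>0$, and $\omega_{k\ell}=0$ for other pairs. The Laplacian is $(\boldsymbol\Lambda F)_k=\sum_\ell\omega_{k\ell}(F_k-F_\ell)$. It has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $\mathbf q_i$. We set $\lambda_{N+1}=\infty$. For $S>0$, the class of smooth tasks is
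$$\mathcal W=\{\mathbf w^*:\mathcal E(\mathbf w^*)\le S\},\qquad \mathcal E(F)=\sum_{\{k,\ell\}}\omega_{k\ell}|F_k-F_\ell|^2 .$$
The *effective number of tasks* is $K=\max\{i\le N: i\nu\lambda_i\le S\}$. By maximality,
$$S/\lambda_{K+1}\le 2K\nu. \tag{5}$$

The benchmark is a fusion center that receives $\tau=\lceil1/\mu\rceil$ samples from every node and may use any estimator:
$$\zeta_{\rm cen}=\inf_{\hat{\mathbf w}}\ \sup_{\mathbf w^*\in\mathcal W}\tfrac1N\,\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2 .$$
Its order follows from standard arguments [16].

*Lemma 1: (Centralized risk)* We have $K\nu/32\le N\zeta_{\rm cen}\le4K\nu$.

*Proof:* The local least-squares estimates are independent and unbiased, with mean-square error $L\sigma^2/(\tau-L-1)\le2\nu$. Projecting them on $\mathbf q_1,\dots,\mathbf q_K$ gives a total risk of at most $2K\nu+S/\lambda_{K+1}\le4K\nu$.

Conversely, let the $KL$ coefficients of $\mathbf w^*$ on these eigenvectors be $\pm a$ with $a^2=\mu\sigma^2/8$, and let the other coefficients be zero. All such tasks lie in $\mathcal W$. Changing one sign produces a Kullback–Leibler divergence $2\tau a^2/\sigma^2\le1/2$, hence a total variation distance of at most $1/2$. Assouad's lemma gives a total risk of at least $KLa^2/4=K\nu/32$. ∎

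## III. PERFORMANCE ANALYSIS OF CLUSTERED DIFFUSION LMS

A *$J$-clustering* $\mathcal P$ is a partition of the nodes into $J$ sets that each induce a connected subgraph. Let $\boldsymbol\Pi_{\mathcal P}$ replace a signal by its mean on each cluster, and let
$$\mathrm{cost}_{\mathcal P}(F)=\|F-\boldsymbol\Pi_{\mathcal P}F\|^2 .$$
We first bound the MSD in terms of this cost. We then construct clusterings of small cost.

### A. Bias and variance analysis

For any admissible tuning, $\mathbf B$ is stable by (4), and $\mathbb E\mathbf w(n+1)=\mathbf B\,\mathbb E\mathbf w(n)+\mathbf G\mathbf w^*$. Define the steady-state bias and the noise gain
$$\mathbf b=\sum_{j\ge0}\mathbf B^j\mathbf G\mathbf w^*-\mathbf w^*,\qquad W=\sum_{j\ge0}\|\mathbf B^j\mathbf G\|_{\rm F}^2 .$$
The entries of the vectors $\boldsymbol\xi_\ell(n)=\mathbf x_\ell(n)z_\ell(n)/\sigma$ are centered and orthonormal. By (2) and independence,
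$$\mathbb E\{\mathbf w_k(n)\boldsymbol\xi_\ell^\top(n-1-j)\}=\sigma\,[\mathbf B^j\mathbf G]_{k\ell}\,\mathbf I_L,\qquad 0\le j<n.$$
Bessel's inequality therefore gives
$$N\zeta\ge\|\mathbf b\|^2+L\sigma^2W. \tag{6}$$

The *tuning associated with a clustering* has $\mathbf C=\mathbf I$, $\mu_k=\mu$, and lazy Metropolis weights inside the clusters. That is, $a_{\ell k}=1/(2\max\{\deg k,\deg\ell\})$ on links inside a cluster, with degrees counted in that cluster. The remaining weight goes on the diagonal. This tuning is admissible.

*Lemma 2: (MSD of a clustering)* The tuning associated with a $J$-clustering $\mathcal P$ satisfies
$$N\zeta\le2\,\mathrm{cost}_{\mathcal P}(\mathbf w^*)+14J\nu. \tag{7}$$

*Proof:* Recursion (2) reads
$$\mathbf w(n+1)=\mathbf A\big[(1-\mu)\mathbf w(n)+\mu\mathbf w^*+\mu\mathbf s(n)\big],\qquad \mathbf s_k=\mathbf x_kz_k-(\mathbf x_k\mathbf x_k^\top-\mathbf I)\mathbf v_k .$$
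The $\mathbf s_k(n)$ are centered and uncorrelated over $k$ and $n$, with $\mathbb E|\mathbf s_k|^2=L\sigma^2+(L+1)\mathbb E|\mathbf v_k|^2$. The columns of every power of $\mathbf A$ have norm at most one. Hence
$$\mathbb E\|\mathbf v(n)\|^2\le\|\mathbb E\mathbf v(n)\|^2+L\sigma^2W+(L+1)\mu^2\sum_{j<n}(1-\mu)^{2j}\,\mathbb E\|\mathbf v(n-1-j)\|^2 .$$
By (3), the coefficients in the last term sum to at most $1/2$. The sequence is thus bounded, and $N\zeta\le2(\|\mathbf b\|^2+L\sigma^2W)$.

The matrix $\mathbf A$ is symmetric with eigenvalues in $[0,1]$. An eigenvalue $a$ multiplies the corresponding component of $-\mathbf w^*$ in $\mathbf b$, and contributes to $W$, by the respective amounts
$$\frac{1-a}{1-(1-\mu)a}\qquad\text{and}\qquad\frac{\mu^2a^2}{1-(1-\mu)^2a^2}. \tag{8}$$
The first lies in $[0,1]$ and vanishes for $a=1$, whose eigenspace is the range of $\boldsymbol\Pi_{\mathcal P}$. So $\|\mathbf b\|^2\le\mathrm{cost}_{\mathcal P}(\mathbf w^*)$. The second is at most $\mu$ for each of the $J$ unit eigenvalues, and at most $\mu^2/(1-a)$ for the others.

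In a cluster of $p$ nodes, $\sum_{a<1}(1-a)^{-1}$ equals $1/p$ times the sum of the effective resistances over unordered pairs, with conductances $a_{\ell k}$ [21]. A node is adjacent to at most three nodes of a shortest path, so the degrees along such a path sum to at most $3p$. Each resistance is therefore at most $12p$, and $\sum_{a<1}(1-a)^{-1}\le6p^2$. It follows that $W\le\mu J+6\mu^2N^2\le7\mu J$. ∎

### B. Selection of the cluster cores

Fix $1\le J<N$ and a nonconstant signal $F$ with values in $\mathbb R^m$. Set
$$t=\frac{6000\,m}{\lambda_{J+1}},\qquad \varepsilon_k=\sum_\ell\omega_{k\ell}|F_k-F_\ell|^2 .$$
We give node $k$ an allowance $r_k$ for its squared error, defined by
$$\boldsymbol\Lambda r+r/t=\varepsilon. \tag{9}$$
Since the network is connected, $(\boldsymbol\Lambda+\mathbf I/t)^{-1}$ has positive entries, so $r>0$. Summing (9) gives
$$\sum_kr_k=2t\,\mathcal E(F). \tag{10}$$
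Let $\beta_{k\ell}=(r_k-r_\ell)/(r_k+r_\ell)\in(-1,1)$. For a scalar or vector signal $\phi$, define
$$\mathcal H(\phi)=\sum_k\frac{\varepsilon_k}{r_k}|\phi_k|^2,\qquad \mathcal B(\phi)=\sum_{\{k,\ell\}}\omega_{k\ell}\beta_{k\ell}^2\big(|\phi_k|^2+|\phi_\ell|^2\big),$$
$$\mathcal D(\phi)=\sum_{\{k,\ell\}}\omega_{k\ell}\beta_{k\ell}\big(|\phi_k|^2-|\phi_\ell|^2\big).$$

We now apply the supersolution method for Hardy inequalities (see [17]). Since $1-r_\ell/r_k=2\beta_{k\ell}/(1+\beta_{k\ell})\le2\beta_{k\ell}-\beta_{k\ell}^2$, dividing (9) by $r_k$ gives
$$\frac{\varepsilon_k}{r_k}-\frac1t\le\sum_\ell\omega_{k\ell}(2\beta_{k\ell}-\beta_{k\ell}^2).$$
Multiplying by $|\phi_k|^2$ and summing, we obtain
$$\mathcal H(\phi)+\mathcal B(\phi)\le\|\phi\|^2/t+2\mathcal D(\phi). \tag{11}$$
By Cauchy–Schwarz, $2\mathcal D\le2\sqrt{2\mathcal E\mathcal B}\le4\mathcal E+\mathcal B/2$. Therefore
$$\mathcal H(\phi)+\mathcal B(\phi)/2\le\|\phi\|^2/t+4\mathcal E(\phi). \tag{12}$$

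For a set $\Omega$ of nodes, let $\lambda(\Omega)$ be the minimum of $\mathcal E(\phi)/\|\phi\|^2$ over nonzero scalar signals supported in $\Omega$. We set $\lambda(\emptyset)=\infty$.

*Lemma 3: (Existence of a core)* If $\lambda(\Omega)\le1/t$, there exist a connected set $\mathcal U\subseteq\Omega$ and a center $y\in\mathbb R^m$ such that
$$\lambda(\mathcal U)<\lambda_{J+1}/2,\qquad |F_k-y|^2\le r_k\quad\text{for all }k\in\mathcal U. \tag{13}$$

*Proof:* Take $\phi\ge0$ supported in $\Omega$ with $\|\phi\|=1$ and $\mathcal E(\phi)\le1/t$. By (12), $\mathcal H(\phi)+\mathcal B(\phi)/2\le5/t$.

We localize $\phi$ twice. Suppose that signals $\chi^s$ satisfy $\int(\chi_k^s)^2ds=1$ for each $k$. Expanding the squares gives the IMS localization formula [18]:
$$\int\mathcal E(\phi\chi^s)\,ds=\mathcal E(\phi)+\sum_{\{k,\ell\}}\omega_{k\ell}\phi_k\phi_\ell\int(\chi_k^s-\chi_\ell^s)^2ds. \tag{14}$$
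Also $\int\|\phi\chi^s\|^2ds=\|\phi\|^2$, and likewise for $\mathcal H$.

We use a product of trigonometric windows, as in [19]. Let $\Theta_p(s)=\prod_{i\le p}\cos(\pi s_i/2)$ on $[-1,1]^p$, and $\Theta_p=0$ elsewhere. Then $\int\Theta_p^2=1$ and $\int\nabla\Theta_p\nabla\Theta_p^\top=(\pi^2/4)\mathbf I$. Consequently, for $\alpha,\alpha'\in\mathbb R^p$,
$$\int\big(\Theta_p(\alpha-s)-\Theta_p(\alpha'-s)\big)^2ds\le\min\Big\{2,\ \frac{\pi^2}4|\alpha-\alpha'|^2\Big\}. \tag{15}$$

First take $\chi_k^s=\Theta_1(\frac12\ln r_k-s)$. Here $|\alpha-\alpha'|=\operatorname{artanh}|\beta_{k\ell}|$, so (15) is at most $8\beta_{k\ell}^2$. To see this, use the first bound when $|\beta_{k\ell}|\ge1/2$ and the second otherwise. Thus
$$\int(\mathcal E+\mathcal H)(\phi\chi^s)\,ds\le\mathcal E(\phi)+4\mathcal B(\phi)+\mathcal H(\phi)\le41/t .$$
Some nonzero $\tilde\phi=\phi\chi^s$ therefore satisfies $(\mathcal E+\mathcal H)(\tilde\phi)\le41\|\tilde\phi\|^2/t$. On its support, $\rho\le r_k\le e^4\rho$ with $\rho=e^{2s-2}$.

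Next take $\chi_k^s=\Theta_m(\sqrt{m/\rho}\,F_k-s)$ with $s\in\mathbb R^m$. Applying (14) and (15) to $\tilde\phi$ gives
$$\int\mathcal E(\tilde\phi\chi^s)\,ds\le\mathcal E(\tilde\phi)+\frac{\pi^2m}{8\rho}\sum_k\varepsilon_k\tilde\phi_k^2\le\mathcal E(\tilde\phi)+68m\,\mathcal H(\tilde\phi)\le\frac{2788\,m}{t}\|\tilde\phi\|^2 .$$
So some nonzero $\tilde\phi\chi^s$ has Rayleigh quotient at most $2788m/t<\lambda_{J+1}/2$. On its support, $|F_k-y|^2\le\rho\le r_k$ with $y=\sqrt{\rho/m}\,s$. Energy and squared norm are additive over the connected components of the support. One of these components is the required $\mathcal U$. ∎

Start with $\Omega$ equal to the whole network, for which $\lambda(\Omega)=0$. As long as $\lambda(\Omega)\le1/t$, select a core by Lemma 3 and remove it from $\Omega$. This produces disjoint cores $\mathcal U_1,\dots,\mathcal U_I$ with $I\ge1$.

Let $\phi^{(i)}$ be a unit-norm minimizer for $\lambda(\mathcal U_i)$. Every link meets at most two cores, so for $\alpha\ne0$,
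$$\mathcal E\Big(\sum_i\alpha_i\phi^{(i)}\Big)\le2\sum_i\alpha_i^2\lambda(\mathcal U_i)<\lambda_{J+1}\sum_i\alpha_i^2 .$$
The Courant–Fischer theorem gives $\lambda_I<\lambda_{J+1}$. At termination we thus have
$$I\le J,\qquad\lambda(\Omega)>1/t. \tag{16}$$

### C. Attachment of the remaining nodes

We attach the nodes of the final set $\Omega$ to the cores by a random walk. Condition (16) does not bound the time that the walk spends where $F$ varies rapidly by a constant multiple of $t$. We therefore steer the walk away from large values of $r$ with Barker's reweighting [20]:
$$\omega'_{k\ell}=\frac{2\omega_{k\ell}}{r_k+r_\ell},\qquad\text{so that}\qquad r_k\omega'_{k\ell}=\omega_{k\ell}(1+\beta_{k\ell}).$$
Let $\boldsymbol\Lambda'$ and $\mathcal E'$ be the corresponding Laplacian and energy. The walk moves from $k$ to $\ell$ with probability proportional to $\omega'_{k\ell}$. Let $Y$ be its first position outside $\Omega$, and let $\mathbb E_k$ denote expectation when it starts at $k$.

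*Lemma 4: (Attachment error)* Under (16),
$$\sum_{k\in\Omega}\mathbb E_k\big\{|F_k-F_Y|^2+r_Y\big\}\le110\,t\,\mathcal E(F). \tag{17}$$

*Proof:* Assume $\Omega\ne\emptyset$ and write $E=\mathcal E(F)$.

*Step 1: coercivity.* For any signals $\phi$ and $f$,
$$\sum_kr_k\langle\phi_k,(\boldsymbol\Lambda'f)_k\rangle=\sum_{\{k,\ell\}}\omega_{k\ell}\big\langle\phi_k-\phi_\ell+\beta_{k\ell}(\phi_k+\phi_\ell),\,f_k-f_\ell\big\rangle. \tag{18}$$
For $f=\phi$, this equals $(\mathcal E+\mathcal D)(\phi)$. If $\phi$ is supported in $\Omega$, then $\|\phi\|^2/t\le\mathcal E(\phi)$, and (11) yields
$$(\mathcal E+\mathcal D)(\phi)\ge\tfrac12(\mathcal E+\mathcal H+\mathcal B)(\phi)\ge\frac{\|\phi\|^2}{2t}. \tag{19}$$

*Step 2: occupation of the walk.* Let $u\ge0$ solve $\boldsymbol\Lambda'u=1$ on $\Omega$, with $u=0$ elsewhere. For a scalar signal $f$, the signal $f_k-\mathbb E_kf_Y$ vanishes outside $\Omega$. On $\Omega$, it has the same image under $\boldsymbol\Lambda'$ as $f$. Symmetry of $\boldsymbol\Lambda'$ gives
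$$\sum_{k\in\Omega}(f_k-\mathbb E_kf_Y)=\sum_ku_k(\boldsymbol\Lambda'f)_k. \tag{20}$$
Put $\phi=u/\sqrt r\ge0$. Then
$$\sum_ku_k=\mathcal E'(u)=\sum_{\{k,\ell\}}\omega_{k\ell}\Big(\sqrt{1+\beta_{k\ell}}\,\phi_k-\sqrt{1-\beta_{k\ell}}\,\phi_\ell\Big)^2\ge(\mathcal E+\mathcal D)(\phi)\ge\frac{\|\phi\|^2}{2t}.$$
Also $(\sum_ku_k)^2\le\|\phi\|^2\sum_kr_k$. With (10), these inequalities imply
$$\mathcal E'(u)=\sum_ku_k\le4t^2E. \tag{21}$$

*Step 3: allowance at the endpoint.* Since $\beta_{k\ell}(r_k-r_\ell)\ge0$, we have $r_k(\boldsymbol\Lambda'r)_k\ge(\boldsymbol\Lambda r)_k=\varepsilon_k-r_k/t$. Taking $f=r$ in (20) gives
$$\sum_{k\in\Omega}\mathbb E_kr_Y+\sum_ku_k\frac{\varepsilon_k}{r_k}\le\sum_kr_k+\frac1t\sum_ku_k\le6tE. \tag{22}$$
Define $\Gamma_k(f)=\sum_\ell\omega'_{k\ell}|f_k-f_\ell|^2$ and $Q(f)=\sum_ku_k\Gamma_k(f)$. Since $\Gamma_k(F)\le2\varepsilon_k/r_k$, (22) gives $Q(F)\le12tE$.

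*Step 4: mean displacement.* Let $g_k=\mathbb E_kF_Y$ and $h=F-g$. The signal $h$ is supported in $\Omega$, where $\boldsymbol\Lambda'h=\boldsymbol\Lambda'F$. So (18) with $\phi=h$ takes the same value for $f=h$ and for $f=F$. By (19) and Cauchy–Schwarz,
$$\tfrac12(\mathcal E+\mathcal H+\mathcal B)(h)\le\sqrt E\Big(\sqrt{\mathcal E(h)}+\sqrt{2\mathcal B(h)}\Big)\le\sqrt{3E\,(\mathcal E+\mathcal B)(h)} .$$
In particular, $\mathcal H(h)\le12E$.

*Step 5: second moment.* We use the identity $(\boldsymbol\Lambda'|f|^2)_k=2\langle f_k,(\boldsymbol\Lambda'f)_k\rangle-\Gamma_k(f)$. Applying (20) to $|h|^2$ gives
$$\begin{aligned}\|h\|^2+Q(h)&=2\sum_ku_k\langle h_k,(\boldsymbol\Lambda'F)_k\rangle\\&=\sum_{\{k,\ell\}}\omega'_{k\ell}\big\langle(u_k+u_\ell)(h_k-h_\ell)+(u_k-u_\ell)(h_k+h_\ell),\,F_k-F_\ell\big\rangle\\&\le\sqrt{Q(h)Q(F)}+\Big(2\,\mathcal E'(u)\sum_k|h_k|^2\Gamma_k(F)\Big)^{1/2}.\end{aligned}$$
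The first term is at most $Q(h)/2+6tE$. The second is at most $\sqrt{4\mathcal E'(u)\mathcal H(h)}\le14tE$. Hence $\|h\|^2+Q(h)/2\le20tE$.

Finally, $\boldsymbol\Lambda'g=0$ on $\Omega$ and $g_Y=F_Y$. Applying (20) to $|g|^2$ gives $\sum_{k\in\Omega}\mathbb E_k|F_Y-g_k|^2=Q(g)$. Therefore
$$\sum_{k\in\Omega}\mathbb E_k|F_k-F_Y|^2=\|h\|^2+Q(g)\le\|h\|^2+2Q(h)+2Q(F)\le104\,tE .$$
Adding (22) proves (17). ∎

The walks must now be coupled so that the clusters are connected. Draw a spanning forest rooted at the nodes outside $\Omega$, with probability proportional to the product of its weights $\omega'_{k\ell}$. By Wilson's theorem [14], the path from any $k\in\Omega$ to its root is distributed as the loop erasure of the walk from $k$. The root of $k$ therefore has the law of $Y$.

Assign each node to the core that contains its root. This gives $I$ connected clusters. By (13), a node $k\in\Omega$ with root $Y$ is at squared distance at most $2|F_k-F_Y|^2+2r_Y$ from the center of its core. A core node $k$ is at squared distance at most $r_k$. Replacing the centers by the cluster means can only lower the total. By (10) and (17), the expected cost is at most $222\,t\,\mathcal E(F)$.

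Choose a forest whose cost does not exceed this bound. If $I<J$, split off leaves of spanning trees of the clusters until there are $J$ clusters. This does not increase the cost. We have obtained a $J$-clustering with
$$\mathrm{cost}_{\mathcal P}(F)\le\kappa_0\,m\,\frac{\mathcal E(F)}{\lambda_{J+1}},\qquad\kappa_0=222\cdot6000. \tag{23}$$
For constant $F$, (23) is trivial.

### D. Steady-state MSD

To remove the dependence on $m$, we use the following case of a theorem of Makarychev, Makarychev and Razenshteyn [15]. There is an absolute constant $\kappa$ with this property. Let $m'=\lceil\kappa\ln2J\rceil$, and let $\boldsymbol\Phi$ be an $m'\times m$ matrix with independent $\mathcal N(0,1/m')$ entries. For any finite subset of $\mathbb R^m$, with probability at least $3/4$, the map $\boldsymbol\Phi$ preserves within a factor two the sum of squared distances to the cluster means, simultaneously for all partitions into $J$ parts.

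*Theorem 1: (Connected clustering)* There is an absolute constant $\kappa_1$ such that the following hold for every connected weighted graph and every $1\le J<N$.

(a) Every signal $F$ with values in $\mathbb R^m$ admits a $J$-clustering with
$$\mathrm{cost}_{\mathcal P}(F)\le\kappa_1\min\{m,\ln2J\}\,\frac{\mathcal E(F)}{\lambda_{J+1}} .$$

(b) There is a distribution on $J$-clusterings, depending only on the graph and $J$, such that every signal $F$ satisfies
$$\mathbb E_{\mathcal P}\,\mathrm{cost}_{\mathcal P}(F)\le\kappa_1\ln(2J)\,\frac{\mathcal E(F)}{\lambda_{J+1}} .$$

*Proof:* (a) The bound with $m$ is (23). For the other bound, we may assume by continuity that the $F_k$ are distinct, because there are finitely many clusterings. Since $\mathbb E\,\mathcal E(\boldsymbol\Phi F)=\mathcal E(F)$, we have $\mathcal E(\boldsymbol\Phi F)\le2\mathcal E(F)$ with probability at least $1/2$. Some $\boldsymbol\Phi$ has this property and also preserves all costs within a factor two. Apply (23) to $\boldsymbol\Phi F$.

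(b) Let $\mathbf T$ be the square root of the pseudoinverse of $\boldsymbol\Lambda$. Put $\mathbf M_{\mathcal P}=\mathbf T(\mathbf I-\boldsymbol\Pi_{\mathcal P})\mathbf T$ and $\gamma=\kappa_1\ln(2J)/\lambda_{J+1}$. For $\mathbf X\succeq0$ with unit trace, the rows of $\mathbf T\mathbf X^{1/2}$ form a signal with energy at most one and cost $\mathrm{trace}(\mathbf M_{\mathcal P}\mathbf X)$. By (a),
$$\max_{\mathbf X}\min_{\mathcal P}\mathrm{trace}(\mathbf M_{\mathcal P}\mathbf X)\le\gamma .$$
The minimax theorem provides a distribution with $\mathbb E\,\mathbf M_{\mathcal P}\preceq\gamma\mathbf I$. Since $(\mathbf I-\boldsymbol\Pi_{\mathcal P})\mathbf 1=0$, this means $\mathbb E(\mathbf I-\boldsymbol\Pi_{\mathcal P})\preceq\gamma\boldsymbol\Lambda$, which is (b). ∎

Note that the best $J$-dimensional subspace has worst-case squared error $1/\lambda_{J+1}$ over signals of unit energy. Random connected clusters thus match the Laplacian eigenvectors up to a factor $O(\ln2J)$.

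*Theorem 2: (Achievable steady-state MSD)* Assume the data assumption and (3) hold. There is an absolute constant $\kappa_2$ such that, for every connected network and every $S>0$, the following are achieved with $\mathbf C=\mathbf I$, $\mu_k=\mu$ and symmetric $\mathbf A$.

(a) There is a distribution of $\mathbf A$, depending only on the graph and $K$, such that
$$\sup_{\mathbf w^*\in\mathcal W}\mathbb E_{\mathbf A}\,\zeta\le\kappa_2\ln(2K)\,\zeta_{\rm cen}.$$
The matrix is drawn once and then kept fixed.

(b) For each $\mathbf w^*\in\mathcal W$, some deterministic $\mathbf A$ gives $\zeta\le\kappa_2\min\{L,\ln2K\}\,\zeta_{\rm cen}$.

*Proof:* If $K=N$, use singleton clusters, which have zero cost. Otherwise, use Theorem 1 with $J=K$ and bound $S/\lambda_{K+1}$ by (5). In both cases, Lemmas 2 and 1 complete the proof. ∎

Averaging (a) shows that, for any prior distribution on $\mathcal W$, a single deterministic matrix satisfies the same bound for the prior-averaged MSD.

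## IV. EXAMPLES AND LOWER BOUNDS

In this section we examine two networks. The first shows that Theorem 2 is tight. The second compares it with Laplacian regularization.

### A. The hypercube

The hypercube has few small eigenvalues, yet local averages on it retain much of the noise. A related property makes the noisy hypercube extremal in [13].

Let the nodes be the points $k\in\{-1,1\}^m$, with unit weights between points at Hamming distance one. Thus $N=2^m$. We take $S=\nu e^{m/8}$.

The Laplacian has eigenvalues $2i$ with multiplicities $\binom mi$. The binary entropy of $0.01$ is less than $1/16$ nats, so at most $e^{m/16}$ eigenvalues are at most $m/50$. Either $K\le e^{m/16}\le16e^{m/8}/m$, or $\lambda_K>m/50$ and $K\le50e^{m/8}/m$. Lemma 1 gives
$$N\zeta_{\rm cen}\le200\,S/m. \tag{24}$$

Consider any admissible tuning. The matrices $\mathbf B$ and $\mathbf G$ are nonnegative, and $\mathbf G\mathbf 1=\mathbf 1-\mathbf B\mathbf 1$. We may therefore define a random triple $(X,T,Z)$ by
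$$\Pr\{X=k,\,T=j+1,\,Z=\ell\}=\tfrac1N[\mathbf B^j\mathbf G]_{k\ell},\qquad j\ge0 .$$
Here $X$ is a uniform node, and $T$ and $Z$ are the age and origin of the data it uses. Condition (4) states that $\mathbb ET\le1/\mu$. Let $D$ be the Hamming distance between $X$ and $Z$.

Set $\delta^2=S/(2N)$ and fix a unit vector $\mathbf e\in\mathbb R^L$. The $m$ configurations $\mathbf w_k^{*(i)}=\delta k_i\mathbf e$ each have energy $S$. Since $\langle X,X-Z\rangle=2D$ and $|X|^2=m$, their biases satisfy
$$\frac1m\sum_{i=1}^m\|\mathbf b^{(i)}\|^2=\frac{N\delta^2}m\,\mathbb E\big|X-\mathbb E\{Z\mid X\}\big|^2\ge\frac{2S\,(\mathbb ED)^2}{m^2}. \tag{25}$$
If $\mathbb ED\ge m/8$, this is at least $S/32$.

Suppose instead that $\mathbb ED<m/8$. By Markov's inequality, the event $\{D\le m/4,\ T\le4/\mu\}$ has probability at least $1/4$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ has at most $Ne^{-m/8}$ points. The event thus contains at most $4N^2e^{-m/8}/\mu$ triples, on which the entries $[\mathbf B^j\mathbf G]_{k\ell}$ sum to at least $N/4$. Cauchy–Schwarz gives $W\ge\mu e^{m/8}/64$, that is, $L\sigma^2W\ge S/64$.

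In both cases, (6) shows that the average of $N\zeta$ over the $m$ configurations is at least $S/64$. This remains true after averaging over any distribution of tunings. If $L\ge m$, the single configuration $\mathbf w_k^*=\delta k/\sqrt m$, padded with zeros, has energy $S$ and squared bias equal to the left side of (25). Comparing with (24) proves the next theorem.

*Theorem 3: (Lower bound for all admissible tunings)* Assume the data assumption and (3) hold. On the hypercube with $S=\nu e^{m/8}$, every distribution of admissible tunings satisfies
$$\sup_{\mathbf w^*\in\mathcal W}\mathbb E\,\zeta\ge\frac{\log_2N}{12800}\,\zeta_{\rm cen}.$$
If $L\ge m$, one fixed $\mathbf w^*\in\mathcal W$ forces this bound for all admissible tunings.

The proof does not use the sparsity of $\mathbf A$ or $\mathbf C$, so the bound persists even if all nodes communicate directly.

Combining Theorem 2 with Theorem 3, for $m=\lfloor\log_2N\rfloor$ and for $m=\min\{L,\lfloor\log_2N\rfloor\}$, gives the exact orders.

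*Corollary 1: (Worst-case gap)* Under the data assumption and (3), consider the ratio of the worst-case MSD over $\mathcal W$ of the best admissible tuning to $\zeta_{\rm cen}$. Its supremum over $S$ and over connected networks with at most $N$ nodes is

- $\Theta(\log N)$ for the expected MSD of randomized tunings that do not depend on the tasks;
- $\Theta(\min\{L,\log N\})$ for tunings that may depend on the tasks.

### B. Comparison with Laplacian regularization

For model (1), the strategy of [6] is recursion (2) with $\mathbf C=\mathbf I$, $\mu_k=\mu$ and $\mathbf A=\mathbf I-\mu\eta\boldsymbol\Lambda$. The strength $\eta\ge0$ must keep $\mathbf A$ nonnegative.

Let $N\ge4$ be even, and split the nodes into two equal groups. Give weight $N^{-3/2}$ to each pair in different groups, and weight $(2-N^{-1/2})/N$ to each pair in the same group. Then $\lambda_2=N^{-1/2}$ and $\lambda_3=\dots=\lambda_N=1$. Take $S=\nu$, so that $K=2$ and $N\zeta_{\rm cen}\le8\nu$. Let $\mathbf w^*$ lie along $\mathbf q_2$ with $\|\mathbf w^*\|^2=\nu\sqrt N$. It has energy $S$.

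We apply (8) with $a=1-\mu\eta\lambda_i$. If $\eta\ge\sqrt N$, the bias factor for $\mathbf q_2$ is at least $\eta\lambda_2/(1+\eta\lambda_2)\ge1/2$. Hence $\|\mathbf b\|^2\ge\nu\sqrt N/4$. If $\eta<\sqrt N$, the last $N-2$ modes have $a\ge1/2$, and
$$W\ge\frac{(N-2)\,\mu}{8(1+\eta)}\ge\frac{\mu\sqrt N}{32}.$$
In both cases, (6) gives $N\zeta\ge\nu\sqrt N/32$.

*Theorem 4: (Loss of Laplacian regularization)* Assume the data assumption and (3) hold. For this network and these tasks, every strength $\eta$ gives
$$\zeta\ge\frac{\sqrt N}{256}\,\zeta_{\rm cen}.$$

Since $K=2$, Theorem 2 gives a constant ratio on the same network. The weights that describe the smoothness of the tasks can therefore be far from the best weights for cooperation.

## V. CONCLUSION AND PERSPECTIVES

We studied how far the bias-variance trade-off of [1] can be improved for smooth tasks, homogeneous Gaussian data and small step sizes. In the minimax sense and at equal memory, dedicated or centralized algorithms can gain at most a logarithmic factor over diffusion LMS with randomized clustering. On the hypercube, a fusion center does gain this factor.

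The clustering is designed offline from the whole graph, and our constants are large. We have not shown that a single deterministic matrix achieves the bound of Theorem 2(a) for all tasks at once. Further work may address this question, the distributed construction of the clusters, and regressors with unequal covariances.
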